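\documentclass[final,leqno]{siamltex1213}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{The order of near-optimal filters and controllers for linear systems subject to bounded disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that minimizes the peak error caused by bounded disturbances can have arbitrarily high order, even when the order $m$ of the linear time-invariant plant is fixed. We show that this ceases to be true once a relative loss $\eps$ is accepted. For a scalar discrete-time plant with bounded input and measurement noise, any linear function of the state can be estimated within a factor $1+\eps$ of the optimum by a time-invariant linear filter whose order is bounded in terms of $m$ and $\eps$ alone. The least such bound is $\eps^{-(1/4+o(1))m}$ as $m\to\infty$ and $\eps\to0$. For $l_1$ control by time-invariant linear output feedback, with a fixed number of inputs and outputs, it is $\eps^{-(1/2+o(1))m}$.
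\end{abstract}

\section{Introduction}

When the disturbances acting on a system are known only to be bounded in magnitude, an estimator or controller is naturally judged by the largest error they can produce. For a linear, time-invariant plant and design this error is the $l_1$ norm of an impulse response, also called the \textit{peak-to-peak gain}. The number of state variables of the design is its \textit{order}. In Kalman filtering, and in $H_2$ and $H_\infty$ control, the order need never exceed the order $m$ of the plant. This paper determines what takes the place of that fact for the peak-to-peak gain.

The estimation problem goes back to \cite{Schweppe,Witsenhausen}, and the control problem to \cite{DP,Vidyasagar}. See also the book \cite{DDB}. An optimal estimate can be read off from the \textit{uncertainty set}, which consists of the states consistent with the measurements. Hill, Luo and Schwerdtfeger gave an exact recursion for its boundary points \cite{HLS}, and later for the whole set \cite{HLS2}, but the number of vertices to be stored is not controlled. Their recursion rests on a dual \textit{regulator program}, which for zero measurements is a two-block $l_1$ problem. Over an infinite horizon the feasible points of this program are linear filters, and the cost is their worst-case error. One is therefore led to ask whether the program always has nearly optimal solutions that are rational and of low degree.

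Earlier work is of two kinds. Linear programming methods approach the optimum as closely as desired \cite{DDB,Staffans,Voulgaris}, but the order they produce depends on the coefficients of the plant. For exactly optimal controllers this is unavoidable \cite{DBD,Meyer}. Methods that prescribe the order minimize a surrogate for the gain \cite{ANP,BS12}, and this can be very conservative \cite{VD}. The best published guarantee known to us that is uniform over all plants comes from the inequality of Boyd and Doyle \cite{BD}. It shows that, for a fixed number of inputs and outputs, an $H_\infty$ design of order $m$ is within a factor $O(m)$ of the $l_1$ optimum.

We prove that the factor $1+\eps$ is attainable with an order that does not depend on the coefficients of the plant, and we find the growth rate of that order. It is roughly $\eps^{-m/4}$ for the scalar estimation system of \cite{HLS}, where the comparison is with all estimators, linear or not. It is roughly $\eps^{-m/2}$ for the multivariable four-block control problem with a fixed number of inputs and outputs, where the comparison is with time-invariant linear controllers of any order. Poles and zeros may lie on, or arbitrarily near, the unit circle. Because it is uniform, the upper bound for control also holds in continuous time. The lower bounds show in addition that, in discrete time, time-invariant linear designs of order polynomial in $m$ cannot guarantee any fixed factor.

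The proof starts from a good design of high order and smooths the impulse response of its free parameter. Time is cut into a bounded number of intervals, and on each the response is averaged over delays that the slow modes of the problem can hardly detect. The result need not be close to the original response. It has almost no more cost, however, and it is close to a short sum of damped sinusoids. The averaging kernels adapt an idea from harmonic analysis, the invariant uniform approximation property of Bo\.zejko and Pe\l czy\'nski \cite{BP}, together with Bourgain's use of entropy to quantify it \cite{Bourgain}. Those results concern finitely many characters of a compact group. Here the modes decay at unrelated rates, they may nearly coincide, and causality has to be preserved.

\section{Problem formulation}

\subsection{Notation and preliminaries}

Sequences are real and, unless called two-sided, vanish for $t<0$. We write $\hat f(\lambda)=\sum_t f_t\lambda^t$ and $\|f\|=\sum_t|f_t|$. Convolution is denoted by $*$, the unit impulse at time $t$ by $\delta_t$, and multiplication by the indicator of a set $I$ by $1_I$. For a matrix of sequences the peak-to-peak gain is $\|\Phi\|=\max_a\sum_b\|\Phi_{ab}\|$. The letter $c$ stands for positive absolute constants, not always the same, and
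\[
\omega(\eps):=\eps^{-1}\log(2/\eps).
\]

Let $Z$ be the backward shift, $(Zf)_t=f_{t+1}$ for $t\ge0$. A polynomial $\psi$ is \textit{stable} if it is real and monic with all roots in the open unit disc. For stable $\psi$ of degree $n$ put
\[
E_\psi:=\{f:\psi(Z)f=0\}.
\]
This is an $n$-dimensional $Z$-invariant subspace of $l_1$. It consists of those $f$ for which $\hat f(\lambda)\lambda^n\psi(1/\lambda)$ is a polynomial of degree less than $n$. Hence sums and convolutions of elements of $E_\psi$ and $E_{\psi'}$ lie in $E_{\psi\psi'}$.

The \textit{degree} of $f$ is the least degree of a stable $\psi$ with $f\in E_\psi$. A sequence of degree $n$ is the impulse response of a stable system with at most $n$ states. A summable impulse response of a system with $n$ states has degree at most $n+1$.

\begin{definition}
The \textit{frequencies} of a stable polynomial are the distinct arguments in $(0,\pi)$ of its roots. The \textit{time constant} of a root $\alpha$ is $1/(1-|\alpha|)$.
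\end{definition}

\subsection{The estimation system and the regulator program}

As in \cite{HLS}, the measurement is $z=Pv+w$, where $|v_t|\le1$, $|w_t|\le1$ and $P=\hat{\mathbf n}/\hat{\mathbf d}$. The real polynomials $\hat{\mathbf n}$ and $\hat{\mathbf d}$ are coprime, $\hat{\mathbf d}(0)=1$, and the larger of their degrees is $m\ge1$. The plant need not be stable. Its initial state is known, and is taken to be zero.

The state $\mathbf x_t$ consists of the latest $m$ terms of the sequence with transform $\hat v/\hat{\mathbf d}$. The quantity to be estimated is $s_t=\langle\mathbf x^*,\mathbf x_t\rangle$. Thus $\hat s=(\hat{\mathbf b}/\hat{\mathbf d})\hat v$, and choosing $\mathbf x^*$ amounts to choosing a polynomial $\hat{\mathbf b}$ of degree less than $m$.

An \textit{estimator} is any rule that produces an estimate of $s_t$ from $t$ and $z_0,\ldots,z_t$. Its \textit{worst-case error} is the supremum of the absolute error over $t$, $v$ and $w$. The infimum of this over all estimators is $\gamma_{\rm opt}$.

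A \textit{filter} is a causal, time-invariant, finite-dimensional linear estimator. If its impulse response is $F$, its error is $G*v-F*w$, where
\begin{equation}\label{reg}
\mathbf n*F+\mathbf d*G=\mathbf b .
\end{equation}
Its worst-case error is therefore $\|F\|+\|G\|$.

Let $h_t$ be the value at $\mathbf x^*$ of the support function of the uncertainty set at time $t$, when all measurements are zero. The next Proposition is the infinite-horizon form of the duality in \cite[Section 5]{HLS}. It is essentially known, see \cite{ShammaTu,Voulgaris}, and a proof is in the Appendix.

\begin{proposition}\label{dual}
$\gamma_{\rm opt}=\sup_t h_t=\min\{\|F\|+\|G\|:F,G\in l_1\text{ satisfy (\ref{reg})}\}$.
\end{proposition}

\subsection{The control system}

For control the plant is
\begin{equation}\label{plant}
\begin{aligned}
x_{t+1}&=Ax_t+B_1v_t+B_2u_t,\\
e_t&=C_1x_t+D_{11}v_t+D_{12}u_t,\\
z_t&=C_2x_t+D_{21}v_t+D_{22}u_t ,
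\end{aligned}
\end{equation}
with arbitrary real matrices. The state has at most $m$ components, and each of $v,u,e,z$ has at most $p$. A \textit{controller} is a causal, time-invariant, finite-dimensional linear system from $z$ to $u$ for which the loop is well posed and internally stable. Its \textit{gain} is $\|\Phi\|$, where $\Phi$ is the closed-loop impulse response from $v$ to $e$.

\section{Statement of the bounds on the order}

The two quantities to be estimated are the following. It is not evident that either is finite.

\begin{definition}\label{defN}
Let $\eps>0$. The number $N_f(m,\eps)$ is the least $N$ such that, for every estimation system of order $m$ and every $\mathbf x^*$, some filter of order at most $N$ has worst-case error at most $(1+\eps)\gamma_{\rm opt}$.

The number $N_c(m,p,\eps)$ is the least $N$ such that, whenever a plant (\ref{plant}) has a controller with gain less than some $\gamma$, it has a controller of order at most $N$ with gain less than $(1+\eps)\gamma$.
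\end{definition}

The main results are the next two Theorems. They are proved in Sections \ref{sectupper} and \ref{sectlower}, respectively.

\begin{theorem}\label{upper}
Let $m,p\ge1$, $0<\eps\le1$ and $g=\lfloor m/2\rfloor$. Then
\[
N_f(m,\eps)\le\big(c\,\omega(\eps)\big)^{g/2}(2m/\eps)^c,\qquad
N_c(m,p,\eps)\le\big(c\,\omega(\eps)\big)^{g}(2mp/\eps)^c .
\]
The second bound also holds for continuous-time plants and controllers, with the gain induced by the $L_\infty$ norm.
\end{theorem}

\begin{theorem}\label{lower}
Let $m\ge2$ and $g=\lfloor m/2\rfloor$. For $0<\eps<1/16$,
\[
N_f(m,\eps)\ge\tfrac1{16}(47\eps)^{-g/2}-m-1,\qquad
N_c(m,1,\eps)\ge\tfrac1{16}(47\eps)^{-g}-m-1 .
\]
For every $\eps>0$, with $K=1+\eps$, both numbers are at least
\[
\frac{\exp\big(g/(2048K^4)\big)}{512K^3}-m-1 .
\]
\end{theorem}

Taking logarithms gives the growth rates.

\begin{corollary}
If $p$ is fixed, and $m\to\infty$ and $\eps\to0$ in any manner, then
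\[
\frac{\log N_f(m,\eps)}{m\log(1/\eps)}\to\frac14,\qquad
\frac{\log N_c(m,p,\eps)}{m\log(1/\eps)}\to\frac12 .
\]
\end{corollary}

Theorem \ref{upper} is derived from a result about convolution in $l_1$, which is proved in Section \ref{sectcomb}. It has two tolerances. The tolerance $\eta$ has to absorb the conditioning of the design problem, and it enters the bound only polynomially.

\begin{theorem}\label{approx}
Let $\psi$ be stable, of degree $n\ge1$, with $g$ frequencies. Let $0<\eta\le\eps\le1$ and $q_1,\ldots,q_s\in l_1$. There is a stable $\psi'$ with
\begin{equation}\label{degbound}
\deg\psi'\le\big(c\,\omega(\eps)\big)^{g/2}(2n/\eta)^c,
\end{equation}
and there are $q_1',\ldots,q_s'\in E_{\psi'}$, such that for all $k_0,\ldots,k_s\in E_\psi$
\[
\Big\|k_0+\sum_{i=1}^s k_i*q_i'\Big\|\le(1+\eps)\Big\|k_0+\sum_{i=1}^s k_i*q_i\Big\|
+\eta\Big(\|k_0\|+\max_{i\ge1}\|k_i\|\sum_{i=1}^s\|q_i\|\Big).
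\]
\end{theorem}

\section{Tails of sequences of low degree}\label{secttails}

In Sections \ref{secttails}--\ref{sectcomb}, $\psi$ and $\eps$ are as in Theorem \ref{approx}. The roots of $\psi$ are $\alpha_1,\ldots,\alpha_n$, with time constants $\tau_1,\ldots,\tau_n$, and its frequencies are $\theta_1,\ldots,\theta_g$. Every root has an argument in
\[
\Theta:=\{0,\pi,\pm\theta_1,\ldots,\pm\theta_g\},
\]
where we put $\arg0=0$. A number $\xi\le\eps/2$, which is a power of $1/2$, will be chosen at the end. Put
\[
R:=(4n/\xi)^2,\qquad r:=\lceil\log(2/\eps)\rceil,\qquad\Lambda:=r+\lceil\log(2/\xi)\rceil .
\]

Let $\mathcal E$ be the complex span of $E_\psi$, with the $l_2$ norm. The first Proposition allows $l_1$ estimates to be made in $\mathcal E$. Its proof is the Hankel matrix argument of \cite{BD}.

\begin{proposition}\label{hankel}
For $k\in E_\psi$, a real polynomial $\phi$, and $H\in\{1,2,\ldots,\infty\}$,
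\[
\sum_{t<2H}|(\phi(Z)k)_t|\le2n\,\big\|1_{[0,H)}\phi(Z)\big\|_{\mathcal E\to l_2}\,\max_{|\lambda|=1}|\hat k(\lambda)| .
\]
In particular $\|k\|\le2n\max_{|\lambda|=1}|\hat k(\lambda)|$.
\end{proposition}

\begin{proof}
The Hankel matrix $\mathcal H=(k_{s+t})_{s,t\ge0}$ has operator norm at most $\max|\hat k|$. Its columns $Z^tk$ lie in $\mathcal E$. Hence $1_{[0,H)}\phi(Z)\mathcal H$ has rank at most $n$, and its trace norm is at most half of the right hand side. For $s<H$ its entries in positions $(s,s)$ and $(s,s+1)$ are the terms of $\phi(Z)k$ at times $2s$ and $2s+1$. The sum of the moduli along either diagonal is at most the trace norm.
\end{proof}

Now suppose each mode has either died out by time $L$, or decays very little in $H$ steps. Then a kernel of width $H$ acts on the tail beyond $L$ essentially through its transform at the arguments of the roots. No separation of the roots is required.

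\begin{proposition}\label{tail}
Let $L,H\ge1$ be integers such that every $\tau_l$ satisfies
\begin{equation}\label{dich}
\tau_l\le L/R\quad\text{or}\quad\tau_l\ge RH .
\end{equation}
Let $\nu$ be a two-sided sequence supported in $[-H,H]$, with $\|\nu\|\le2$ and $|\hat\nu(e^{\ii\theta})-1|\le2\xi$ for all $\theta\in\Theta$. Then for $k\in E_\psi$ the tail $k'=1_{[L,\infty)}k$ satisfies
\[
\|\nu*k'-k'\|\le19\,n^{3/2}\xi^{1/2}\|k\| .
\]
\end{proposition}

\begin{proof}
In this proof $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms of a matrix. Call a root fast if $\tau_l\le L/R$, and slow otherwise. Choose an orthonormal basis of $\mathcal E$ in which $Z$ is upper triangular with the fast roots first. Its matrix
\[
M=\begin{bmatrix}M_f&*\\0&M_s\end{bmatrix}
\]
is a contraction. Let $D=\operatorname{diag}(e^{\ii\arg\alpha_l})$, with slow block $D_s$. We first show that
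\begin{equation}\label{rot}
\|M^{L+h}-M^LD^h\|_2\le\xi\qquad(0\le h\le2H).
\end{equation}

If there are fast roots then $L\ge R$, so $L':=\lfloor L/n\rfloor\ge L/(2n)$. Each fast root satisfies $|\alpha_l|^{L'}\le e^{-L'/\tau_l}\le\tau_l/L'\le2n/R$. By the Cayley--Hamilton theorem, the product of the matrices $M_f^{L'}-\alpha_l^{L'}I$ over the fast roots is zero. Expanding it, and using that $M_f$ is a contraction, gives
\[
\|M_f^L\|_2\le(1+2n/R)^n-1\le4n^2/R=\xi^2/4 .
\]
The matrix $M_s^h$ is a triangular contraction with diagonal entries $\alpha_l^h$. Therefore
\[
\|M_s^h-D_s^h\|_F^2\le2\sum_{\rm slow}(1-|\alpha_l|^h)\le2\sum_{\rm slow}h/\tau_l\le4n/R\le\xi^2/4 .
\]
Block multiplication now gives
\[
\|M^L(M^h-D^h)\|_2\le2\|M_f^L\|_2+\|M_s^h-D_s^h\|_2\le\xi ,
\]
which is (\ref{rot}).

The terms of $\nu*k'-k'$ at times $t\ge L+H$ are the terms of $\phi(Z)k$, where
\[
\phi(Z)=\sum_h\nu_hZ^{L+H-h}-Z^{L+H}.
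\]
By (\ref{rot}), $\phi(M)$ is within $3\xi$ of $M^LD^H(\sum_h\nu_hD^{-h}-I)$, and this matrix has norm at most $2\xi$. Since $\max|\hat k|\le\|k\|$, Proposition \ref{hankel} bounds the contribution of these times by $10n\xi\|k\|$.

The times $t<L+H$ contribute at most $3\sum_{L\le t<L+2H}|k_t|$. We have $\|M^LD^H\|_F=\|M^L\|_F\le\sqrt n$, so (\ref{rot}) gives
\[
\big\|1_{[0,H)}Z^L\big\|_{\mathcal E\to l_2}^2\le\|M^L\|_F^2-\|M^{L+H}\|_F^2\le2n\xi .
\]
By Proposition \ref{hankel} this contribution is at most $6n\sqrt{2n\xi}\,\|k\|$. Adding the two contributions completes the proof.
\end{proof}

\section{The smoothing kernels}

We need kernels to which Proposition \ref{tail} applies, which have norm close to one, and which suppress all but a few frequencies. The construction is in the spirit of \cite{Bourgain}. A weight is used to localize the kernel in time, and a second covering, applied to logarithms, produces the exponent $g/2$. Put
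\[
a:=\sqrt{\eps/(2r)},\qquad\beta:=61^{-2g-2}(a/5)^g .
\]

\begin{proposition}\label{kernel}
For every integer $W\ge1$ there are a set $\mathcal B\subseteq\{0,\ldots,W-1\}$ with $|\mathcal B|\ge\beta W$, and a finitely supported two-sided sequence $\sigma$ with $\|\sigma\|\le1+\eps$, having the following property. Let
\[
\mu=|\mathcal B|^{-2}\sum_{h,h'\in\mathcal B}\delta_{h-h'},\qquad\nu^W=\mu^{*r}*\sigma .
\]
Then $\nu^W$ is supported in $[-\Lambda W,\Lambda W]$, and $|\hat\nu^W(e^{\ii\theta})-1|\le\xi$ for all $\theta\in\Theta$.
\end{proposition}

\begin{proof}
The two-sided sequences for which $\|f\|_W:=\sum_h|f_h|e^{|h|/W}$ is finite form a real Banach algebra under convolution. The map
\[
\chi(f)=\big(\hat f(1),\hat f(-1),\hat f(e^{\ii\theta_1}),\ldots,\hat f(e^{\ii\theta_g})\big)
\]
is a homomorphism onto a real subalgebra of $\mathbb R^2\times\mathbb C^g$. Give this subalgebra the quotient norm $\|x\|_\chi=\inf\{\|f\|_W:\chi(f)=x\}$. It is submultiplicative, and it bounds the modulus of every coordinate. The elements $x_h=\chi(\delta_h)$ satisfy $\|x_h\|_\chi\le e$ for $|h|\le W$.

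We use twice the standard volume estimate: a ball of radius $\rho$ in a real normed space of dimension $d$ can be partitioned into at most $(1+4\rho/\rho')^d$ sets of diameter at most $\rho'$.

First take $\rho=e$ and $\rho'=1/(2e)$. This gives a set $\mathcal B_1\subseteq\{0,\ldots,W-1\}$, of size at least $61^{-2g-2}W$, on which $\|x_h-x_{h'}\|_\chi\le1/(2e)$. Fix $h_0\in\mathcal B_1$. For $h\in\mathcal B_1$ we have $\|x_{h-h_0}-1\|_\chi\le1/2$. So $y_h=\log x_{h-h_0}$ is defined by its power series, and $\|y_h\|_\chi\le1$.

The first two coordinates of $x_{h-h_0}$ equal one, and the others have modulus one. Hence the $y_h$ lie in $\{0\}^2\times(\ii\mathbb R)^g$, which has dimension only $g$. The second use of the volume estimate gives $\mathcal B\subseteq\mathcal B_1$, of size at least $\beta W$, on which $\|y_h-y_{h'}\|_\chi\le a$.

Now $x_{h-h'}=\exp(y_h-y_{h'})$. By symmetry $\chi(\mu)$ is an average of the elements $\cosh(y_h-y_{h'})$, and so
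\[
\|1-\chi(\mu)\|_\chi\le\cosh a-1<a^2 .
\]
Choose $f$ with $\chi(f)=1-\chi(\mu)$ and $\|f\|_W\le a^2$, and put $\sigma^\infty=(\sum_{j\ge0}f^{*j})^{*r}$. Then
\[
\chi(\mu^{*r}*\sigma^\infty)=1,\qquad\|\sigma^\infty\|_W\le(1-a^2)^{-r}\le(1-\eps/2)^{-1}\le1+\eps .
\]
Let $\sigma$ be the restriction of $\sigma^\infty$ to $|h|\le W\lceil\log(2/\xi)\rceil$. Because of the weight, the discarded part has $l_1$ norm at most $\xi$. Since $\|\mu\|=1$, the assertions follow.
\end{proof}

\begin{proposition}\label{rational}
For every integer $b\ge W$ there is a stable $\psi'$ with
\[
\deg\psi'\le\big(b/(\xi^4\beta W)\big)^{1+1/r}
\]
and the following property. If $f$ is finitely supported and $y=\nu^W*f$ is supported in $[0,b)$, then $\|y-y'\|\le8\xi\|f\|$ for some $y'\in E_{\psi'}$.
\end{proposition}

\begin{proof}
Put $M=b/\xi^2$, and let $\lambda$ range over the $M$th roots of unity. The numbers $\hat\mu(\lambda)$ are non-negative and, because $M\ge W$, their sum is $X:=M/|\mathcal B|$. Put
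\[
\zeta=(\xi^2/X)^{1/r}\le1,\qquad\Omega=\{\lambda:\hat\mu(\lambda)\ge\zeta\}.
\]
The set $\Omega$ is closed under conjugation, and $|\Omega|\le X/\zeta\le(X/\xi^2)^{1+1/r}$.

The sequence $\bar y_t=M^{-1}\sum_{\lambda\in\Omega}\hat y(\lambda)\lambda^{-t}$ is real and has period $M$. Since $|\hat y|\le2\|f\|\hat\mu^r$, the Cauchy--Schwarz inequality and Parseval's identity give
\[
\sum_{t=0}^{M-1}|y_t-\bar y_t|\le\Big(\sum_{\lambda\notin\Omega}|\hat y(\lambda)|^2\Big)^{1/2}
\le2\|f\|(\zeta^{2r-1}X)^{1/2}\le2\xi\|f\| .
\]

Let $\rho=e^{-\xi/b}$ and $y'_t=\rho^t\bar y_t$ for $t\ge0$. Then $y'\in E_{\psi'}$, where $\psi'$ has the roots $\rho\lambda^{-1}$, $\lambda\in\Omega$. On the support of $y$ we have $1-\rho^t\le\xi$, so the times $t<M$ contribute at most $4\xi\|f\|$ to $\|y-y'\|$. One period of $\bar y$ has $l_1$ norm at most $4\|f\|$, and $\rho^{-M}-1\ge1/\xi$. So the times $t\ge M$ also contribute at most $4\xi\|f\|$.
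\end{proof}

\section{Combined smoothing on all time scales}\label{sectcomb}

A single kernel does not suffice. Proposition \ref{rational} requires a kernel that is not much shorter than the sequence it smooths, whereas Proposition \ref{tail} requires one that is shorter than the time constants still in play. We therefore use different kernels on different intervals of time. Near a time constant the intervals are roughly dyadic. A range of times far from every time constant is treated as one interval, however long it is, and this keeps the number of intervals bounded.

\paragraph{Proof of Theorem \ref{approx}}
Truncate the $q_i$ with total error at most $\xi\sum_i\|q_i\|$. This shows that it is enough to treat finitely supported $q_i$, provided the inequality is obtained with $\eta-2\xi$ in place of $\eta$. By the \textit{mass} of a set $I$ of times we mean $\sum_i\|1_Iq_i\|$.

\textit{The intervals.} Let $i_0$ be the least integer with $2^{i_0}\ge R^2\Lambda/\xi$. For each $i\ge i_0$ divide $[2^i,2^{i+1})$ into $1/(2\xi)$ equal intervals, and let $t_i$ be the right endpoint of one having least mass. The $t_i$ are integers, and $t_i<t_{i+1}<4t_i$. Call a time \textit{bad} if it lies in some $[(1-\xi)t_i,t_i)$. The bad times lie in the selected intervals, so their mass is at most $2\xi\sum_i\|q_i\|$.

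Put $S=(8/\xi)^{g+1}$ and $R'=2R\Lambda S$. Call $[t_i,t_{i+1})$ \textit{short} if some $\tau_l$ lies in $(\xi t_i/R,\,R't_{i+1})$. There are at most $n(3+\log_2(RR'/\xi))$ short intervals. Merge each maximal run of the remaining intervals $[t_i,t_{i+1})$ into one \textit{long} interval. Together with $[0,t_{i_0})$ this gives a partition
\[
I_j=[b_j,b_{j+1}),\quad0\le j\le J,\qquad b_0=0,\quad b_1=t_{i_0},\quad b_{J+1}=\infty ,
\]
in which
\begin{equation}\label{count}
J\le cn^2\log(n/\xi),\qquad b_1\le4R^2\Lambda/\xi .
\end{equation}
The last interval is long. If $I_j$ is long then no $\tau_l$ lies in $(\xi b_j/R,\,R'b_{j+1})$. Put $b_j^+=b_{j+1}$ for $j<J$, and let $b_J^+$ be a positive integer beyond the supports of the $q_i$.

\textit{The kernels.} Put $\nu_0=\delta_0$. For short $I_j$ put
\[
W_j=\lfloor\xi b_j/(R^2\Lambda)\rfloor\ge1,\qquad H_j=\Lambda W_j,\qquad\nu_j=\nu^{W_j}.
\]

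For long $I_j$ the kernel is wider than $b_j$, and it has to be delayed to preserve causality. Divide the circle into $8/\xi$ equal arcs and apply the pigeonhole principle for the angles $\pi,\theta_1,\ldots,\theta_g$. This gives an integer $1\le s_j\le S$ with
\[
|\exp(\ii s_j\Lambda b_j^+\theta)-1|\le\xi\qquad(\theta\in\Theta).
\]
Put
\[
W_j=s_jb_j^+,\qquad H_j=2\Lambda W_j,\qquad\nu_j=\delta_{\Lambda W_j}*\nu^{W_j}.
\]

In both cases $\nu_j$ is supported in $[-H_j,H_j]\cap[-b_j,\infty)$, its norm is at most $1+\eps$, and $|\hat\nu_j(e^{\ii\theta})-1|\le2\xi$ on $\Theta$. Moreover (\ref{dich}) holds for $H=H_j$ and every $L\ge\xi b_j$. For short $I_j$ this is because $RH_j\le L/R$, and for long $I_j$ it is because $RH_j\le R'b_{j+1}$. Proposition \ref{tail} therefore gives
\begin{equation}\label{fix}
\big\|(\nu_j-\delta_0)*(1_{[L,\infty)}k)\big\|\le19\,n^{3/2}\xi^{1/2}\|k\|
\qquad(k\in E_\psi,\ L\ge\xi b_j).
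\end{equation}
This holds trivially for $j=0$ as well.

\textit{The smoothing operator.} Define
\[
Tf=\sum_{j=0}^J\nu_j*(1_{I_j}f).
\]
Then $Tf$ vanishes at negative times, $\|Tf\|\le(1+\eps)\|f\|$, and $T\delta_0=\delta_0$. We show that $T$ almost commutes with convolution by any $k\in E_\psi$.

For $t\in I_j$ the sequence $k*\delta_t$ vanishes before $I_j$, so
\[
T(k*\delta_t)-k*T\delta_t=\delta_t*\sum_{i>j}(\nu_i-\nu_j)*\big(1_{[b_i-t,\,b_{i+1}-t)}k\big).
\]
Suppose $t$ is not bad. Then $b_i-t\ge\xi b_i\ge\xi b_j$ for all $i>j$. The last factor is a tail of $k$ or the difference of two tails, and (\ref{fix}) applies to these with both $\nu_i$ and $\nu_j$. Hence the displayed sequence has norm at most $\Delta\|k\|$, where
\[
\Delta:=76\,Jn^{3/2}\xi^{1/2}.
\]
If $t$ is bad its norm is at most $4\|k\|$.

Time zero is not bad, so $\|Tk_0-k_0\|\le\Delta\|k_0\|$. Expanding the $q_i$ in unit impulses gives
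\begin{equation}\label{comm}
\Big\|k_0+\sum_ik_i*Tq_i-T\Big(k_0+\sum_ik_i*q_i\Big)\Big\|
\le\Delta\|k_0\|+(\Delta+8\xi)\max_{i\ge1}\|k_i\|\sum_i\|q_i\| .
\end{equation}

\textit{The degree.} The term $j=0$ of $Tq_i$ is annihilated by $Z^{b_1}$. For $j\ge1$ the term $\nu_j*(1_{I_j}q_i)$ is supported in $[0,b_j^++H_j)$. For both kinds of interval
\[
1\le(b_j^++H_j)/W_j\le10R^2\Lambda/\xi .
\]
Apply Proposition \ref{rational} to each of these terms. The polynomial it supplies depends on $j$ but not on $i$. Multiplying the polynomials, we obtain a stable $\psi'$ and $q_i'\in E_{\psi'}$ with $\|q_i'-Tq_i\|\le8\xi\|q_i\|$ and
\begin{equation}\label{degree}
\deg\psi'\le b_1+J\big(10R^2\Lambda/\xi^5\big)^2\beta^{-1-1/r}.
\end{equation}

By (\ref{comm}) and the bound on the norm of $T$, the inequality of the Theorem holds as soon as $\Delta+18\xi\le\eta$. By (\ref{count}) this is so when $\xi$ is the largest power of $1/2$ not exceeding $(\eta/(2n))^{c_0}$, for a sufficiently large absolute constant $c_0$.

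With this choice, everything in (\ref{degree}) except the power of $\beta$ is at most $(2n/\eta)^c$. Finally
\[
a^{-2}=2r/\eps\le c\,\omega(\eps),\qquad a^{-2/r}=(2/\eps)^{1/r}r^{1/r}\le2e .
\]
Thus $\beta^{-1-1/r}\le c\,(c\,\omega(\eps))^{g/2}$, and (\ref{degbound}) follows. \endproof

\section{Finding filters and controllers of low order}\label{sectupper}

The additive error in Theorem \ref{approx} involves the size of the data, which could be far larger than the optimal cost. This Section removes the difficulty by normalizing the problem.

\subsection{Normalized model matching}

\begin{proposition}\label{match}
Let $\Phi_0,U,V$ be matrices with at most $p$ rows and columns and with entries in $E_\psi$, where $\psi$ is stable, of degree $n$, with $g$ frequencies. Suppose that $\hat U^*\hat U=I$ and $\hat V\hat V^*=I$ on the unit circle. Then for $0<\eps\le1$ and every $Q$ with entries in $l_1$ there is $Q'$ such that
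\[
\|\Phi_0+U*Q'*V\|\le(1+\eps)\|\Phi_0+U*Q*V\| ,
\]
and every entry of $Q'$ has degree at most $(c\,\omega(\eps))^{g/2}(2np/\eps)^c$.
\end{proposition}

\begin{proof}
Write $|X|$ for the sum of the norms of the entries of $X$. This is submultiplicative. The entries of $\hat U$ and $\hat V$ have modulus at most one on the circle, so Proposition \ref{hankel} gives $|U|,|V|\le Y:=2np^2$.

Let $\Phi=\Phi_0+U*Q*V$, and define two-sided sequences by $\tilde U_t=U_{-t}^T$ and $\tilde V_t=V_{-t}^T$. Put
\[
Q_0=1_{[0,\infty)}(\tilde U*\Phi_0*\tilde V),\qquad q=Q+Q_0,\qquad\Phi_1=\Phi_0-U*Q_0*V .
\]
Then $\Phi=\Phi_1+U*q*V$. Since $\tilde U*U$ and $V*\tilde V$ are identities, $q=1_{[0,\infty)}(\tilde U*\Phi*\tilde V)$. Consequently
\[
|q|\le Y^2p\|\Phi\|,\qquad|\Phi_1|\le|\Phi|+Y^2|q|\le2Y^4p\|\Phi\| .
\]

The entries of $Q_0$ are absolutely convergent combinations of backward shifts of entries of $\Phi_0$, so they lie in $E_\psi$. Hence in
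\[
\Phi_{ab}=(\Phi_1)_{ab}+\sum_{i,j}(U_{ai}*V_{jb})*q_{ij}
\]
the sequences $(\Phi_1)_{ab}$ and $U_{ai}*V_{jb}$ lie in $E_{\psi^3}$. The polynomial $\psi^3$ has the same frequencies as $\psi$.

Apply Theorem \ref{approx} to $\psi^3$ and the entries of $q$, with tolerances $\eps/2$ and $\eta=\eps/(6Y^4p^2)$. The additive error in each entry is at most $3\eta Y^4p\|\Phi\|$, so in each row it is at most $\eps\|\Phi\|/2$. Take $Q'=q'-Q_0$.
\end{proof}

\subsection{Application to the estimation and control systems}

\paragraph{Proof of Theorem \ref{upper}}
\textit{Filters.} By coprimeness, (\ref{reg}) has a solution $\Phi_0=(F^0,G^0)$ whose transforms are polynomials of degree less than $m$. Also $|\hat{\mathbf n}|^2+|\hat{\mathbf d}|^2$ is positive on the unit circle. By the Fej\'er--Riesz theorem it equals $|\hat{\mathbf a}|^2$ there, where $\hat{\mathbf a}$ is a real polynomial of degree at most $m$ with no zeros in the closed disc. The row
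\[
\hat V=\big(\hat{\mathbf d}/\hat{\mathbf a},\ -\hat{\mathbf n}/\hat{\mathbf a}\big)
\]
satisfies $\hat V\hat V^*=1$ on the circle.

The $l_1$ solutions of (\ref{reg}) are exactly the rows $\Phi_0+Q*V$ with $Q\in l_1$. Each such row is clearly a solution. Conversely, let $(F,G)$ solve the homogeneous equation, and choose polynomials with $X\hat{\mathbf n}+Y\hat{\mathbf d}=1$. Then $(F,G)=Q*V$ for $\hat Q=\hat{\mathbf a}(Y\hat F-X\hat G)$.

The entries of $\Phi_0$, $V$ and $U=\delta_0$ lie in $E_\psi$, where $\psi(x)=x^{2m}\hat{\mathbf a}(1/x)/\hat{\mathbf a}(0)$. This polynomial has at most $m$ non-zero roots, and hence at most $\lfloor m/2\rfloor$ frequencies. Apply Proposition \ref{match} to the minimizer in Proposition \ref{dual}. The first entry of $\Phi_0+Q'*V$ is then the impulse response of a filter with the stated order and error.

\textit{Controllers.} We may assume $D_{22}=0$. Indeed, the change of measurement from $z$ to $z-D_{22}u$ carries controllers to controllers with the same order and gain. The reverse change needs only that $I+D_{22}D_K$ be invertible, where $D_K$ is the feedthrough matrix of the controller. This can be arranged by multiplying $D_K$ by a number close to one, which preserves stability and strict bounds on the gain.

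Suppose some controller has gain less than $\gamma$. Append $\kappa x$ and $\kappa u$ to $e$. Add new disturbances, multiplied by $\kappa$, to every state equation and every measurement. For small $\kappa>0$ the given controller still has gain less than $\gamma$. The enlarged plant has the same controllers as the original one, and their gains are no smaller. So it suffices to treat the enlarged plant, whose signals have at most $2p+m$ components.

For this plant $[C_1\ D_{12}]$ and $[B_1^T\ D_{21}^T]$ have full column rank, $(A,B_2)$ is stabilizable, and $(C_2,A)$ is detectable. The two Riccati equations of $H_2$ control therefore have stabilizing solutions. Let $K_c$ and $K_o$ be the associated state feedback and observer gains. The Youla parametrization built on these gains has the following standard properties \cite[Chapters 12 and 21]{ZDG}.
\begin{enumerate}
\item[(a)] The closed-loop responses are exactly the $\Phi_0+U*Q*V$ with $Q$ stable and rational. The parameter $Q$ yields a controller of order at most $m$ plus the order of $Q$.
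\item[(b)] The state matrices of $U$ and $V$ are $A+B_2K_c$ and $A+K_oC_2$. That of $\Phi_0$ is block triangular, with these two matrices on the diagonal.
\item[(c)] On the unit circle $\hat U^*\hat U$ and $\hat V\hat V^*$ are constant and positive definite.
\end{enumerate}
After absorbing constant factors into $Q$, the matrices in (c) are identities. By (b), the entries of $\Phi_0$, $U$ and $V$ lie in $E_\psi$ for
\[
\psi(x)=x\det(xI-A-B_2K_c)\det(xI-A-K_oC_2).
\]
This polynomial has degree at most $2m+1$, and at most $2\lfloor m/2\rfloor$ frequencies. Apply Proposition \ref{match}, realize each of the at most $p^2$ entries of $Q'$ separately, and use (a).

\textit{Continuous time.} We use the Euler approximating system, as in \cite{BS94}. For $\tau>0$, associate with a continuous-time realization $(A,B,C,D)$ the discrete-time realization $(I+\tau A,\tau B,C,D)$. This is a bijection that preserves order and commutes with closing a feedback loop.

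Suppose a continuous-time closed loop $(A,B,C,D)$ is stable, with gain less than $\gamma$. In a Lyapunov norm for $A$ we have $\|I+\tau A\|\le1-\kappa\tau$, for some $\kappa>0$ and all small $\tau$. The Euler loop is then stable. By dominated convergence its gain tends to the continuous-time gain as $\tau\to0$. Fix $\tau$ for which it is less than $\gamma$.

The discrete-time result supplies a controller of the stated order for the Euler plant, with closed-loop response $\Phi'$ and $\|\Phi'\|<(1+\eps)\gamma$. The corresponding continuous-time loop is stable, and has transfer function $\sum_t\Phi'_t(1+\tau s)^{-t}$. Each $(1+\tau s)^{-t}$ is the Laplace transform of a probability measure, so the gain of this loop is at most $\|\Phi'\|$. \endproof

\section{Lower bounds and discussion}\label{sectlower}

We construct plants for which every good design has an error response concentrated on a sparse set of times. A sequence of low degree cannot be so concentrated. The next Proposition is a discrete form of the Nikolskii-type inequalities for shift-invariant spaces in \cite{BE}.

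\begin{proposition}\label{spread}
Let $f$ have degree $N$, and let $L\ge1$ be an integer. Suppose $\mathcal B\subseteq[L,\infty)$ contains at most $s$ of any $L$ consecutive integers. Then $\|1_{\mathcal B}f\|\le(sN/L)\|f\|$.
\end{proposition}

\begin{proof}
Let $f\in E_\psi$ with $\deg\psi=N$. The space $1_{[0,L)}E_\psi$, with the $l_1$ norm, has an Auerbach basis. This consists of at most $N$ unit vectors whose coordinate functionals have norm one. At some time $u\in[0,L)$ the moduli of these vectors sum to at most $N/L$. Hence $|k_u|\le(N/L)\|1_{[0,L)}k\|$ for all $k\in E_\psi$.

For $t\in\mathcal B$ take $k=Z^{t-u}f$, which gives $|f_t|\le(N/L)\|1_{[t-u,\,t-u+L)}f\|$. Sum over $t\in\mathcal B$. Each time belongs to at most $s$ of the intervals.
\end{proof}

Let $\vartheta_1,\ldots,\vartheta_n$ be independent and uniform on the circle. For $0<\zeta<1$ put
\[
\beta_n(\zeta):=\Pr\Big(\Big|\frac1n\sum_l\cos\vartheta_l\Big|>\zeta\Big).
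\]

\begin{proposition}\label{interp}
Let $\gamma>1$, $0<\kappa<1$ and $0<\zeta<\kappa^2$. Let $\varphi_1,\ldots,\varphi_n$ satisfy $\sum_l\cos\varphi_l=0$. There are points $\lambda_1,\ldots,\lambda_n$ in the open unit disc, with the $2n$ numbers $\lambda_l,\bar\lambda_l$ distinct, such that the conditions
\begin{equation}\label{cond}
\hat f(\lambda_l)=e^{\ii\varphi_l},\qquad l=1,\ldots,n,
\end{equation}
have the following properties.
\newline(i) Some finitely supported $f$ with $\|f\|<\gamma$ satisfies (\ref{cond}).
\newline(ii) If $f$ has degree $N$ and satisfies (\ref{cond}), then
\[
N\ge\frac1{2\beta_n(\zeta)}\cdot\frac{\kappa^2-\zeta}{1-\zeta}\cdot\frac{\|f\|^{-1}-\kappa}{1-\kappa}.
\]
\end{proposition}

\begin{proof}
Put $L=\lceil1/(2\beta_n(\zeta))\rceil$. For angles $\theta_1,\ldots,\theta_n$ consider the unit vectors
\[
u_t=n^{-1/2}(e^{\ii t\theta_l})_l,\qquad u_*=n^{-1/2}(e^{\ii\varphi_l})_l
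\]
in $\mathbb C^n$, with the real inner product. Choose the angles independently and uniformly. For each $t\ge1$ the angles $t\theta_l$ are again independent and uniform. Since $2(L-1)\beta_n(\zeta)<1$, with positive probability
\begin{equation}\label{orth}
|\langle u_t,u_0\rangle|\le\zeta\quad\text{and}\quad|\langle u_t,u_*\rangle|\le\zeta\qquad(1\le t<L).
\end{equation}
Almost surely $\theta_1,\ldots,\theta_n,\pi$ are rationally independent. Fix angles with both properties, and put $\lambda_l=\rho e^{\ii\theta_l}$, with $\rho<1$ to be chosen.

(i) Evaluation at the points $\rho e^{\ii\theta_l}$ maps the real polynomials of degree less than $2n$ bijectively onto $\mathbb C^n$. The inverse is bounded uniformly for $1/2\le\rho\le1$. By Kronecker's theorem there is $t\ge0$ with $u_t$ as close as we wish to $u_*$. Having fixed $t$, take $\rho$ close to one. Then $\lambda^t$ satisfies (\ref{cond}) after a polynomial correction of norm less than $\gamma-1$.

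(ii) Let $\mathcal B=\{t\ge0:|\langle u_t,u_*\rangle|>\kappa\}$. By (\ref{orth}), and because $\langle u_0,u_*\rangle=0$, we have $\mathcal B\subseteq[L,\infty)$.

Suppose $s$ elements of $\mathcal B$ lie among $L$ consecutive integers. As in the proof of the Johnson bound, add their vectors $u_t$ with the signs of $\langle u_t,u_*\rangle$. The sum has squared length at least $s^2\kappa^2$. Since $\langle u_t,u_{t'}\rangle=\langle u_{|t-t'|},u_0\rangle$, its squared length is at most $s+s(s-1)\zeta$. Hence $s\le s_0:=(1-\zeta)/(\kappa^2-\zeta)$.

From (\ref{cond}) and Proposition \ref{spread},
\[
1=\sum_tf_t\rho^t\langle u_t,u_*\rangle\le\kappa\|f\|+(1-\kappa)\|1_{\mathcal B}f\|
\le\|f\|\big(\kappa+(1-\kappa)s_0N/L\big).
\]
Rearranging gives (ii).
\end{proof}

\paragraph{Proof of Theorem \ref{lower}}
Put $\gamma=1+\min(\eps,1)/2$. We first evaluate the bound of Proposition \ref{interp} for an $f$ with $\|f\|\le(1+\eps)\gamma$, using two choices of the parameters.

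If $\eps<1/16$ then $\|f\|\le1+2\eps$. Take $\kappa=1-4\eps$ and $\zeta=1-16\eps$, so that the last two factors in (ii) are each at least $1/2$. Since $1-\cos\vartheta\ge2\vartheta^2/\pi^2$ on $[-\pi,\pi]$, symmetry and Markov's inequality give
\[
\beta_n(\zeta)\le2e^n\big(\mathbb E\,e^{-(1-\cos\vartheta_1)/(16\eps)}\big)^n
\le2e^n(2\pi\eps)^{n/2}\le2(47\eps)^{n/2}.
\]
Thus
\begin{equation}\label{small}
\deg f\ge\tfrac1{16}(47\eps)^{-n/2}.
\end{equation}

For arbitrary $\eps$ we have $\|f\|\le2K$. Take $\kappa=1/(4K)$ and $\zeta=\kappa^2/2$. Hoeffding's inequality gives $\beta_n(\zeta)\le2e^{-n\zeta^2/2}$, and so
\begin{equation}\label{large}
\deg f\ge\frac{\exp\big(n/(2048K^4)\big)}{512K^3}.
\end{equation}
It remains to realize (\ref{cond}) by plants, for either choice of the parameters.

\textit{Filters.} Take $n=g$ and all $\varphi_l=\pi/2$. Let $G^0$ be the sequence in Proposition \ref{interp}(i). Put
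\[
\hat{\mathbf d}(\lambda)=(1-\lambda/2)^m,\qquad
\hat{\mathbf n}(\lambda)=M\prod_{l\le g}(\lambda-\lambda_l)(\lambda-\bar\lambda_l),
\]
where $M>0$. Let $\hat{\mathbf b}$ be the remainder of $\hat{\mathbf d}\hat G^0$ on division by $\hat{\mathbf n}$. It has degree less than $m$, and does not depend on $M$. Then (\ref{reg}) has a solution $(F^0,G^0)$ with $\|F^0\|$ proportional to $1/M$. So $\gamma_{\rm opt}<\gamma$ for large $M$.

Suppose a filter of order $N$ has worst-case error at most $(1+\eps)\gamma_{\rm opt}$. Its sequence $G$ has norm at most $(1+\eps)\gamma$, and degree at most $N+m+1$. Evaluating (\ref{reg}) at the $\lambda_l$ shows that $G$ satisfies (\ref{cond}). The bounds on $N_f$ follow from (\ref{small}) and (\ref{large}).

\textit{Controllers.} Take $n=2g$, with $\varphi_l=0$ for $l\le g$ and $\varphi_l=\pi$ for $l>g$. Let $\hat{\mathbf n}$ and $\hat{\mathbf d}$ be the products of $(\lambda-\lambda_l)(\lambda-\bar\lambda_l)$ over $l\le g$ and over $l>g$, respectively. With a minimal realization of $P=\hat{\mathbf n}/\hat{\mathbf d}$, the plant
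\[
z=v+Pu,\qquad e=v+2Pu
\]
has $2g\le m$ states and scalar signals.

A controller $\mathcal K$ gives $\hat\Phi=2\mathcal S-1$, where $\mathcal S=(1-P\mathcal K)^{-1}$. Internal stability forces $\mathcal S=1$ at the zeros of $\hat{\mathbf n}$, and $\mathcal S=0$ at the zeros of $\hat{\mathbf d}$. So $\Phi$ satisfies (\ref{cond}).

Conversely, let $f$ be the sequence in Proposition \ref{interp}(i). Adding a small multiple of $\mathbf n*\mathbf d$ if necessary, we may assume $f_0\ne-1$. By (\ref{cond}) there are polynomials $X,Y$ with
\[
(\hat f+1)/2=\hat{\mathbf d}Y,\qquad(\hat f-1)/2=\hat{\mathbf n}X .
\]
Then $\hat{\mathbf d}Y-\hat{\mathbf n}X=1$ and $Y(0)\ne0$. Hence $X/Y$ is a controller. Its closed-loop response is $f$, so its gain is less than $\gamma$.

A controller of order $N$ has a closed-loop response of degree at most $N+m+1$. If its gain is less than $(1+\eps)\gamma$, then (\ref{small}) or (\ref{large}) applies with $n=2g$. This gives the bounds on $N_c$. \endproof

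Some remarks on the scope of these results are in order. The proof of Theorem \ref{upper} converts a good design of high order into one of bounded order. It gives no bound on the work needed to find the first design. A synthesis method whose cost is also independent of the coefficients of the plant remains to be found.

The lower bounds concern time-invariant linear designs only. The plants used for them have many lightly damped zeros, or zeros and poles, with unrelated arguments. The number of arguments is what matters. By Proposition \ref{match}, if the spectral factor $\hat{\mathbf a}$ has only real zeros, a filter of order polynomial in $m$ and $1/\eps$ suffices, however close those zeros are to the unit circle.

For small $\eps$ the bounds in Theorems \ref{upper} and \ref{lower} still differ by a factor $c\log(2/\eps)$ in the base, and by a polynomial factor. In particular the exact power of $\eps$ for each fixed $m$ is not determined here.

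\Appendix\section*{}

\paragraph{Proof of Proposition \ref{dual}}
The measurements vanish up to time $t$ exactly when $w=-Pv$ up to that time. Hence
\[
h_t=\max\{s_t:\ |v_i|\le1\text{ and }|(Pv)_i|\le1\text{ for }0\le i\le t\}.
\]
A maximizing disturbance and its negative produce the same measurements, and give $s_t=\pm h_t$. So every estimator has worst-case error at least $\sup_th_t$. On the other hand, any $l_1$ solution of (\ref{reg}) defines an estimator $F*z$ with worst-case error $\|F\|+\|G\|$. Such a solution exists by coprimeness, so $\sup_th_t$ is finite. It remains to find a solution with cost at most $\sup_th_t$.

By linear programming duality, $h_t$ is the minimum of $\sum_{i\le t}(|F_i|+|G_i|)$ over the coefficients for which
\[
s_t=\sum_{i\le t}F_i(Pv)_{t-i}+\sum_{i\le t}G_iv_{t-i}\quad\text{for all }v .
\]
Because $\hat{\mathbf d}(0)=1$, this condition says that (\ref{reg}) holds at times $0,\ldots,t$. Up to a reversal of time, this is the regulator program of \cite{HLS} with zero measurements and zero initial state.

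Choose a minimizer for each $t$, and extend it by zero. A subsequence of these minimizers converges termwise. The limit satisfies (\ref{reg}), since each equation involves finitely many terms. By Fatou's lemma its cost is at most $\sup_th_t$. \endproof

\end{document}
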